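# The Price of Static Planning in Adaptive Experiments: One Batch in the Limit, a Factor $K$ in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual Horizon Optimization (RHO) runs a batched experiment by repeatedly computing the best static allocation of the remaining budget. It does well in benchmarks, but its known guarantees compare it only with static designs. We compare it with the optimal adaptive policy. For every fixed independent Gaussian prior, RHO loses at most one batch as the budget grows: its Bayes simple regret is asymptotically no larger than that of the best sequential policy whose budget is reduced by the largest batch. With $T$ equal batches, we compute the limiting ratio between RHO and the dynamic program. It equals one for exchangeable arms, and its supremum over instances is $T/(T-1)$. The picture reverses when the prior is chosen adversarially. There are $K$-armed instances on which RHO needs order $K$ times the budget of a two-batch design, however often it re-plans. This is tight, since uniform allocation never needs more than $K$ times that budget.

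## 1 Introduction

When outcomes arrive in batches, the Bayes-optimal way to find the best of $K$ treatments solves a dynamic program with continuous states and actions. Che and Namkoong [1] formulate this program and propose a tractable substitute, RHO. At each epoch, RHO finds the best allocation of the whole remaining budget on the assumption that it will never adapt again. It uses those proportions for one batch and then plans afresh.

RHO is the best policy in most of their benchmarks, and they prove that it is at least as good as every static design. That leaves open how much of the value of adaptivity it collects. Even for exchangeable arms and large budgets, the best static design has $K/2$ times the optimal regret. We ask: *what does an experimenter lose by always planning as though the current plan were the last?*

For a fixed prior and a large budget, the answer is one batch. The bound holds for every schedule of batch sizes, so RHO attains the optimal leading constant whenever all batches are a vanishing fraction of the budget. It needs no forced exploration. When the first batch is a fixed fraction of the budget, we find the exact constants of both RHO and the dynamic program, and show that essentially the whole batch can be lost.

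In the worst case over priors, the answer is a factor of order $K$ in the budget, the same as for uniform allocation. A static planner prices an arm by the cost of confirming that it is good. An adaptive policy usually pays only the cost of ruling it out, which can be far smaller. Frequent re-planning might be expected to repair this error. We construct one instance on which it fails for all schedules at once.

**Paper outline.** Section 2 gives the model and a concavity property used throughout. Section 3 treats large budgets, and Section 4 treats the worst case. Earlier work is discussed in Section 5, and proofs are in the appendices.

## 2 Gaussian Sequential Experiment

### 2.1 Policies and benchmarks

There are $K\ge2$ arms with independent average rewards $h_a\sim N(\mu_{0,a},\sigma_{0,a}^2)$ and noise levels $s_a>0$. An arm with $\sigma_{0,a}=0$ is *known*, and we assume some arm is not known. A *schedule* is a vector $b=(b_0,\dots,b_{T-1})$ of positive batch sizes. Its budget is $B=\sum_tb_t$, and its residual budgets are $B_t=\sum_{i\ge t}b_i$.

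Arm $a$ carries a process $X_a(x)=h_ax+s_a\mathsf W_a(x)$, where the $\mathsf W_a$ are independent Brownian motions. At epoch $t$, a policy uses the history $\mathcal F_t$ to choose $\rho_t$ in the simplex $\Delta_K$. It then sees the next $b_t\rho_{t,a}$ units of each $X_a$. This is the Gaussian sequential experiment of [1], since the path within a batch says nothing about $h$ beyond its increment.

Let $N_{t,a}$ be the effort spent on arm $a$ before epoch $t$. The posterior is independent Gaussian, with *state* $(\mu_t,\sigma_t)$ and $\sigma_{t,a}^{-2}=\sigma_{0,a}^{-2}+N_{t,a}/s_a^2$. The Bayes simple regret is
$$R=\mathbb E\max_ah_a-\mathbb E\max_a\mu_{T,a}.$$
Write $R^{\rm opt}(b)$ for its infimum over policies with schedule $b$. Write $R^{\rm seq}(B)$ for the infimum of $R^{\rm opt}(b)$ over all schedules with budget $B$, however fine.

A *plan* is a vector of efforts $n\in\mathbb R_+^K$. From a state $(\mu,\sigma)$, its regret is $S(n)=g(\sigma)-g(v(n))$, where
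$$g(v)=\mathbb E\max_a(\mu_a+v_aZ_a),\qquad v_a(n)=\sigma_a\Big(1+\frac{s_a^2}{n_a\sigma_a^2}\Big)^{-1/2}.$$
Here the $Z_a$ are independent standard normals, and $v_a=0$ if $n_a\sigma_a=0$. We write $S_t$ for $S$ at the state $(\mu_t,\sigma_t)$.

RHO chooses $\rho_t$ so that the plan $B_t\rho_t$ minimizes $S_t$ among plans with budget $B_t$. Ties may be broken by any measurable rule. By [1, Proposition 1],
$$R^{\rm RHO}(b)\le\mathbb E\Big[\min_{\sum_an_a=B_t}S_t(n)\Big]\qquad\text{for every }t.\tag{1}$$
Indeed, the unexecuted part of a plan stays feasible, so the minimum is a supermartingale under RHO.

### 2.2 Concavity in the noise level

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. For $v_a>0$, we have [2]
$$\frac{\partial g}{\partial v_a}=\mathbb E\,\phi\Big(\frac{\theta_a-\mu_a}{v_a}\Big),\qquad\theta_a=\max_{c\ne a}(\mu_c+v_cZ_c).\tag{2}$$
If no arm is known, let $f_a$ and $F_a$ be the density and distribution function of $h_a$ in the current state. Define the *tie weights* and *degrees*
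$$w_{ac}=\int f_a(x)f_c(x)\prod_{i\ne a,c}F_i(x)\,dx,\qquad d_a=\sum_{c\ne a}w_{ac}=\mathbb Ef_a\big(\max_{c\ne a}h_c\big).$$

The function $S$ is in general neither convex nor concave in the efforts. It is, however, concave in their reciprocals.

**Lemma 1.** *On plans with a fixed support, $S$ is concave in $(1/n_a)_a$. Consequently:*

1. *$S(n/k)\le kS(n)$ for $k\ge1$.*
2. *If no arm is known, then $S(n)\le\sum_as_a^2d_a/(2n_a)$. The ratio of the two sides tends to one as $\min_an_a\to\infty$.*
3. *If $n$ is optimal for budget $r$, then $-\partial S/\partial n_a$ has a common value $\lambda$ on its support, and*
$$S(kn)\le S(n)-(1-1/k)\lambda r\qquad\text{for all }k>0.$$

The proof is in Section A. We call $\lambda$ the *multiplier* of the plan. Minimizing the bound in part 2 gives
$$\min_{\sum_an_a=r}S(n)\le\frac1{2r}\Big(\sum_as_a\sqrt{d_a}\Big)^2.\tag{3}$$
The minimizing proportions $\pi^{\rm DTS}_a\propto s_a\sqrt{d_a}$ are the Density Thompson Sampling allocation of [1].

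## 3 Large budgets

In this section no arm is known. The letter $A$ denotes constants that depend only on $(\mu_0,\sigma_0,s)$. Tie weights without a time index refer to the prior. Put
$$C^*=\frac12\sum_{a<c}w_{ac}(s_a+s_c)^2.$$

### 3.1 RHO loses at most one batch

**Theorem 1.** *For every instance there is a constant $A$ such that, for every schedule with $\tilde B:=B-\max_tb_t>0$,*
$$R^{\rm RHO}(b)\le\big(1+A\tilde B^{-1/5}\big)R^{\rm seq}(\tilde B).$$
*If $B\to\infty$ and $\max_tb_t=o(B)$, then $R^{\rm RHO}(b)\sim R^{\rm seq}(B)\sim C^*/B$.*

We prove this in Section B.2. The tie weights are martingales, and the bound (3) exceeds its optimal counterpart only through cross terms between different pairs of arms. A cross term is small in expectation once the arms involved have been well sampled. While it is large, RHO must keep sampling them.

### 3.2 Exact constants when the first batch is large

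For $\beta\in[0,1)$ and $p\in\Delta_K$, define
$$\psi_{ac}(p)=\min_{0\le y\le1-\beta}\Big\{\frac{s_a^2}{\beta p_a+y}+\frac{s_c^2}{\beta p_c+1-\beta-y}\Big\},\qquad\Psi_\beta(p)=\frac12\sum_{a<c}w_{ac}\psi_{ac}(p).$$
The function $\Psi_\beta$ is convex and continuous. Since $(s_a+s_c)^2\le\psi_{ac}\le(s_a+s_c)^2/(1-\beta)$,
$$C^*\le\Psi_\beta(p)\le C^*/(1-\beta).\tag{4}$$

**Theorem 2.** *Fix an instance and $\beta\in(0,1)$. Along any schedules with $b_0=\beta B$ and $B\to\infty$,*
$$B\,R^{\rm RHO}(b)\to\Psi_\beta(\pi^{\rm DTS}),\qquad B\,R^{\rm opt}(b)\to\min_{p\in\Delta_K}\Psi_\beta(p).$$
*The ratio of these limits is one if all arms have the same prior and noise level. Its supremum over all $K$ and all instances is $1/(1-\beta)$.*

The proof is in Section B.3. For $T\ge2$ equal batches the supremum is $T/(T-1)$. It is approached with equal variances, one prior favorite and many challengers. There RHO spreads its first batch over the challengers, although it is better to spend nearly all of it on the favorite.

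The proof also gives a remedy. Use an interior near-minimizer of $\Psi_\beta$ in the first batch, and RHO afterwards. This comes arbitrarily close to the optimal constant.

## 4 The worst case over priors

### 4.1 Re-planning does not improve the order

Let $V=S_0(0)$ be the regret of choosing without data. In this section $C$ and $c$ are positive absolute constants.

**Proposition 1.** *For every instance and schedule, both RHO and uniform allocation have regret at most*
$$\min\{R^{\rm seq}(B/K),\;K\,R^{\rm seq}(B)\}.$$

The proof is in Section A. The first of these bounds has the right order for RHO, whatever the schedule.

**Theorem 3.** *There is a constant $C$ with the following property. Let $\varepsilon\in(0,1/2]$, and suppose that*
$$\eta:=\frac{C\log^2(1/\varepsilon)}{\varepsilon^2K}\le1.$$
*Then there is a $K$-armed instance on which $R^{\rm opt}(\eta,\eta)\le\varepsilon V$, while*
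$$R^{\rm RHO}(b)\ge(1-\varepsilon)V\qquad\text{for every schedule with }B\le1.$$

Thus two batches of size $O(1/K)$ can remove 99% of the regret, while RHO with budget one removes at most 1%. The proof is in Section C.3.

For a fixed number of batches, the second bound of Proposition 1 also has the right order.

**Theorem 4.** *For all $K,T\ge2$, there are an instance and a schedule of $T$ equal batches with*
$$R^{\rm RHO}(b)\ge c\,(K/T)\,R^{\rm opt}(b).$$
*The instance consists of a known control and $K-1$ treatments with a common prior and noise level.*

We prove this in Section C.4. Both constructions use known arms, and Section C.5 removes this feature for any fixed schedule.

### 4.2 How a static planner prices a long shot

Suppose some arm is known to have value zero. A *long shot* with parameters $(L,\kappa,\nu)$ has prior $N(-L\sigma,\sigma^2)$ and noise variance $s^2$, where
$$\sigma=\nu L^2/\phi(L),\qquad s^2=2\kappa\sigma^2/L^2.$$
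For large $L$, static effort $x$ on this arm is worth about $\nu e^{-\kappa/x}$. The best return per unit of effort is the *index* $\iota=\nu/(e\kappa)$, attained at $x=\kappa$. In contrast, effort of order $\kappa/L^4$ already goes far toward ruling the arm out.

Call a long shot *untouched* if it has received no effort. Call it *$\delta$-fresh* if it has received effort at most $2\delta^2\kappa/L^4$ and its posterior mean is within $2\delta\sigma/L$ of its prior mean.

**Lemma 2.** *Let $n$ be an optimal plan for budget $r$, with multiplier $\lambda$, and let $a$ be a long shot.*

1. *If $a$ is untouched and $n_a>0$, then*
$$\lambda\le\nu\kappa n_a^{-2}e^{-\kappa/n_a}\le4\nu/(e^2\kappa).$$
*If also $\kappa<r$, then $\lambda\le\iota/(1-\kappa/r)$.*
2. *Let $\delta\le1/10$. Suppose $a$ is $\delta$-fresh and, in the current state,*
$$n_a\le\delta\kappa,\qquad\kappa\le\delta r,\qquad L^{-2}\le\delta,\qquad\phi(L)\,\mathbb E\max_ch_c\le\delta\nu.$$
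*Then $\lambda\ge(1-C_0\delta)\iota$, where $C_0$ is an absolute constant.*

The proof is in Section C.1. In Theorem 3, almost all the value lies in *targets* that are cheap to screen. RHO is distracted from them by *decoys* with higher indices.

A decoy distracts only while the residual budget exceeds its $\kappa$, so we need decoys at many scales. Each scale has a slightly lower index than the previous one, which keeps RHO from using it up early. Because the two bounds in Lemma 2 agree up to $1+O(\delta)$, the total decrease in index is only a constant factor.

## 5 Discussion

Theorem 2 is consistent with the good performance of RHO under identical priors in [1]. Theorem 3 uses extreme priors and unequal noise levels, so it limits general guarantees and says little about typical performance. All our results concern exact solutions of the planning problem in the Gaussian experiment.

Two quantitative questions remain. We do not claim that the exponent $1/5$ is sharp. Also, while the worst-case *budget* ratio has order $K$ for all schedules, the worst-case *regret* ratio is determined only for fixed $T$. For any $T\ge2$ equal batches, Theorem 3 with $\varepsilon\asymp(\log K)/\sqrt K$ and $\eta\le1/3$ gives a regret ratio of at least $c\sqrt K/\log K$. The upper bound is $K$.

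### 5.1 Related work

**Guarantees for RHO.** Inequality (1) is an instance of the classical dominance of open-loop feedback control over open-loop control [3]. The extensions of RHO by Che et al. [4] and Shi and Li [5] also obtain their regret guarantees through static designs. We know of no earlier bound comparing RHO with the optimal adaptive policy for general $K$. Convergence to $\pi^{\rm DTS}$ at a fixed state is shown in [1, Theorem 2] under an interiority assumption, which Section B.3 does not need.

**Bayes simple regret.** Komiyama et al. [6] show that near-ties between two arms determine the $1/B$ rate for Bernoulli rewards. Their two-stage design is within a factor $4.8$ of their lower bound. Kato [7] obtains matching leading constants with a two-stage design, and we do not claim the constant $C^*$ as new. Our comparison policy in Section B.3 follows the same two-stage idea. Our lower bound adapts the least favorable direction in Adusumilli's two-armed analysis [8]; see also Liang et al. [9]. What Theorems 1 and 2 add is the analysis of RHO itself and the optimal constant for a prescribed first batch size.

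**Nonconcave value of information.** That small samples can be nearly worthless goes back to Radner and Stiglitz [10]. Frazier and Powell [2] show that optimal static designs may therefore ignore arms. Azevedo et al. [11] study the same effect for innovations tested against a known status quo. Long shots exploit this effect. The additional difficulty in Theorem 3 is to make it survive arbitrarily frequent re-planning.

**Approximation algorithms.** In discrete models, Guha and Munagala [12] give constant-factor approximations to the optimal expected reward, recently improved by Guha [13]. They also show that nonadaptive policies can be arbitrarily worse than adaptive ones. Such a gap does not by itself apply to RHO, which is adaptive. Theorem 3 shows that RHO has no constant-factor guarantee for expected reward.

## A Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Effort on known arms has no effect, so we ignore those coordinates. The function $g$ is convex and even in each coordinate, hence nondecreasing on $\mathbb R_+^K$. With $x_a=1/n_a$, the function $v_a=\sigma_a(1+s_a^2x_a/\sigma_a^2)^{-1/2}$ is convex on $[0,\infty)$. Therefore $S$ is concave in $x$. It is nonnegative at $x=0$, which gives part 1.

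By (2), $S$ is continuously differentiable in $x$. If no arm is known and the support is full, then $S=0$ and $\partial S/\partial x_a=s_a^2d_a/2>0$ at $x=0$. The tangent plane there gives part 2.

By (2), every uncertain arm benefits strictly from more effort, so an optimal plan spends nothing on known arms. The first-order condition on its support gives $\lambda$. Then $\sum_ax_a\,\partial S/\partial x_a=\lambda r$, and the tangent plane at $x$, evaluated at $x/k$, gives part 3. ∎

**Proposition 1.** A policy with budget $x$ sees each $X_a$ on at most $[0,x]$. Hence $S_0(x\mathbf1)\le R^{\rm seq}(x)$. By (1) and Lemma 1,
$$R^{\rm RHO}(b)\le S_0\big((B/K)\mathbf1\big)\le K\,S_0(B\mathbf1).$$
The middle term is the regret of uniform allocation, and both bounds follow. ∎

## B Proofs of large budget results

### B.1 A lower bound for all policies

**Lemma 3.** *Let $\beta\in[0,1)$ and $p\in\Delta_K$. Every policy with budget $B$ and $N_T\ge\beta Bp$ has regret at least*
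$$\Psi_\beta(p)/B-A\big((1-\beta)B\big)^{-3/2}.$$
*In particular, $R^{\rm seq}(B)\ge C^*/B-AB^{-3/2}$.*

*Proof.* Fix a pair $\{a,c\}$ and put $I=B/\psi_{ac}(p)$. Let
$$\mathcal I(\alpha,N)=\alpha^2N_a/s_a^2+(1-\alpha)^2N_c/s_c^2.$$
This is convex in $\alpha$ and linear in $N$. Its minimum over $\alpha\in[0,1]$ is $(s_a^2/N_a+s_c^2/N_c)^{-1}$. By the minimax theorem, some $\alpha\in[0,1]$ satisfies $\mathcal I(\alpha,N)\le I$ for all $N\ge\beta Bp$ with total $B$. Let $z_a=\alpha$, $z_c=\alpha-1$, and $z_i=0$ otherwise.

**A testing bound.** Fix $y\in\mathbb R^K$ and consider the family $h=y+\delta z$, $\delta\in\mathbb R$. The likelihood ratio against $\delta=0$ is $\exp(\delta Y-\delta^2\mathcal I/2)$, where
$$\mathcal I=\mathcal I(\alpha,N_T),\qquad Y=\sum_iz_i\big(X_i(N_{T,i})-y_iN_{T,i}\big)/s_i^2.$$
Give the experimenter one more observation $Y'$, with conditional law $N(\delta(I-\mathcal I),I-\mathcal I)$. The likelihood ratio becomes $\exp(\delta(Y+Y')-\delta^2I/2)$. It has mean one for every $\delta$, so $Y+Y'$ is a sufficient statistic with law $N(\delta I,I)$. Hence the two error probabilities of any test between $\delta>0$ and $-\delta$ sum to at least $2\bar\Phi(\delta\sqrt I)$.

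**Integration.** Write $h=y+\delta z$ with $y_a=y_c=x$. The change of variables $(x,\delta)\mapsto(h_a,h_c)$ has unit Jacobian. If $y_i<x-|\delta|$ for all other $i$, then $a$ and $c$ are the two best arms, and a wrong choice costs at least $|\delta|$. These regions are disjoint for different pairs.

Let $f$ be the prior density. For $\delta>0$, put
$$\omega(\delta)=\int\min_\pm f(y\pm\delta z)\,\mathbf1\{y_i<x-\delta\text{ for }i\ne a,c\}\,dx\prod_{i\ne a,c}dy_i.$$
Then $\omega(\delta)\ge w_{ac}-A\delta$. For $\delta\le1$ this follows from the Gaussian decay of $f$ and $\nabla f$, and for $\delta>1$ it holds once $A\ge w_{ac}$. So the pair contributes at least
$$\int_0^\infty2\delta\,\bar\Phi(\delta\sqrt I)\,(w_{ac}-A\delta)\,d\delta\ge\frac{w_{ac}}{2I}-AI^{-3/2}.$$
Sum over pairs and use $I\ge(1-\beta)B/(s_a+s_c)^2$. ∎

### B.2 Proof of Theorem 1

We may assume that $\tilde B$ is large. On any bounded range, $R^{\rm RHO}\le S_0(0)$ and $R^{\rm seq}(\tilde B)\ge S_0(\tilde B\mathbf1)$ is bounded away from zero, so we can enlarge $A$.

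Set $m=\tilde B^{2/5}$. Let $\tau$ be the first epoch with $M:=\sum_{t<\tau}b_t\ge\tilde B^{4/5}$. Then
$$B_t\ge\tilde B-\tilde B^{4/5}\ge\tilde B/2\qquad\text{for }t\le\tau.$$

**Tie weights are martingales.** For a pair $\gamma$, let $w_{t,\gamma}$ be its tie weight at epoch $t$, and let $W_t=\sum_\gamma w_{t,\gamma}$. Let $P_h$ be the law of the paths given $h$. Define the finite measure $Q_\gamma=\int P_hf(h)\,dh$, integrating over the set where the two arms of $\gamma$ tie for first place. We use their common value and the remaining $h_i$ as coordinates.

By Bayes' rule, $w_{t,\gamma}$ is the density of $Q_\gamma$ with respect to $\mathbb P$ on $\mathcal F_t$. So it is a martingale. For distinct pairs $\gamma,\gamma'$, the process $H_t^{\gamma\gamma'}=(w_{t,\gamma}w_{t,\gamma'})^{1/2}$ is therefore a supermartingale.

In any state and for $a\ne c$, expanding the product gives
$$\sqrt{d_ad_c}\le w_{ac}+\sum_{\gamma\ne\gamma'}\sqrt{w_\gamma w_{\gamma'}}.$$
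Expand the square in (3) and apply (1) at $\tau$. This gives
$$R^{\rm RHO}(b)\le\frac{C^*+A\sum_{\gamma\ne\gamma'}\mathbb EH_\tau^{\gamma\gamma'}}{\tilde B-\tilde B^{4/5}}.\tag{5}$$
Fix $\gamma\ne\gamma'$ and drop the superscript. We show that $\mathbb EH_\tau\le A\tilde B^{-1/5}$.

**Well-sampled arms.** Let $E_t$ be the event that $N_{t,a}\ge m$ for all $a\in\gamma\cup\gamma'$. Let $\hat w$ denote the tie weights given only $(X_a(m))_{a\in\gamma\cup\gamma'}$, and put $\xi=(\hat w_{\gamma'}/\hat w_\gamma)^{1/2}$.

The variables $\xi^{\pm1}\mathbf1_{E_t}$ are $\mathcal F_t$-measurable, and $2H_t\le\xi w_{t,\gamma}+\xi^{-1}w_{t,\gamma'}$. Hence
$$\mathbb E[H_t\mathbf1_{E_t}]\le\frac12\int\xi\,dQ_\gamma+\frac12\int\xi^{-1}dQ_{\gamma'}=\mathbb E\sqrt{\hat w_\gamma\hat w_{\gamma'}}.$$
Let $D_\gamma$ be the difference of the two posterior means in $\gamma$ given these observations. A tie weight is at most the posterior density at zero of the difference of the two arms. Thus $\hat w_\gamma\le A\sqrt m\exp(-mD_\gamma^2/A)$.

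Since the pairs are distinct, $(D_\gamma,D_{\gamma'})$ is a nondegenerate Gaussian vector, with density bounded uniformly in $m\ge1$. Integrating gives
$$\mathbb E[H_t\mathbf1_{E_t}]\le Am^{-1/2}.\tag{6}$$

**Poorly sampled arms.** Fix $t<\tau$ and an arm $a$ with $N_{t,a}\le m$. Suppress the time index on the state, and let $n=B_t\rho_t$. Put $Y=\max_{c\ne a}h_c-\mu_a$ and
$$q=\mathbb E_te^{-Y^2/(2\sigma_a^2)}=\sqrt{2\pi}\,\sigma_ad_a,\qquad\ell=1+\log(1/q).$$
Revealing all the other arms can only lower the regret. So (2) gives
$$S_t(n)\ge\int_{v_a(n)}^{\sigma_a}\mathbb E_t\,\phi(Y/v)\,dv.$$
Substitute $v^2=(1-x)\sigma_a^2$. Then $|dv/dx|\ge\sigma_a/2$, and $x$ runs from $0$ to $(1+n_a\sigma_a^2/s_a^2)^{-1}$. For $x\le1/\ell$, Jensen's inequality gives
$$\mathbb E_te^{-Y^2/(2v^2)}\ge q^{1/(1-x)}\ge q/e.$$
It follows that
$$S_t(n)\ge\frac{d_a}{2e\,(n_a/s_a^2+\ell/\sigma_a^2)}.\tag{7}$$

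On the other hand, $S_t(n)\le AW_t/B_t$ by (3), and $\sigma_a^{-2}\le Am$. If $q\ge\tilde B^{-2}$, then (7) yields
$$d_a\le AW_t\big(\rho_{t,a}+m\log\tilde B/\tilde B\big).$$
If $q<\tilde B^{-2}$, then $d_a\le A/\tilde B$ by the definition of $q$. For $a\in\gamma\cup\gamma'$ we have $H_t\le\sqrt{d_aW_t}$. In both cases, therefore,
$$H_t\le AW_t\sqrt{\rho_{t,a}}+A\big(W_t+\sqrt{W_t}\big)\tilde B^{-1/5}.\tag{8}$$

**Conclusion.** Let $\chi_{t,a}=\mathbf1\{N_{t+1,a}<m\}$, which is $\mathcal F_t$-measurable. For $t<\tau$, the supermartingale property and (6) give
$$\mathbb EH_\tau\le\mathbb EH_{t+1}\le Am^{-1/2}+\sum_{a\in\gamma\cup\gamma'}\mathbb E[H_t\chi_{t,a}].$$
Average this over $t<\tau$ with weights $b_t/M$ and apply (8). Since $W_t$ is a martingale,
$$\mathbb EH_\tau\le A\tilde B^{-1/5}+\frac AM\sum_a\mathbb E\Big[W_\tau\sum_{t<\tau}b_t\sqrt{\rho_{t,a}}\,\chi_{t,a}\Big].$$
On every path $\sum_tb_t\rho_{t,a}\chi_{t,a}\le m$, so the inner sum is at most $\sqrt{mM}$ by Cauchy–Schwarz. As $\sqrt{m/M}\le\tilde B^{-1/5}$, we get $\mathbb EH_\tau\le A\tilde B^{-1/5}$.

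By (5), $R^{\rm RHO}(b)\le(C^*+A\tilde B^{-1/5})/\tilde B$. Both claims now follow from Lemma 3. ∎

### B.3 Proof of Theorem 2

**The first allocation.** By (3), $S_0(B\rho_0)\to0$. Inequality (7) holds for every plan, so $B\rho_{0,a}\to\infty$ for each $a$. Let $\Theta(p)=\sum_as_a^2d_a/(2p_a)$. By Lemma 1,
$$(1-o(1))\,\Theta(\rho_0)\le BS_0(B\rho_0)\le\Theta(\pi^{\rm DTS}).$$
The function $\Theta$ is lower semicontinuous on $\Delta_K$, with unique minimizer $\pi^{\rm DTS}$. Hence $\rho_0\to\pi^{\rm DTS}$.

**The remaining batches.** Suppose the first allocation converges to an interior point $p$, and RHO is used afterwards. By (1) at $t=1$, it suffices to bound the regret of one static continuation. Take the two arms $a,c$ with the highest means $\mu_1$. Split the remaining budget between them as in the definition of $\psi_{ac}(p)$, and finally choose between them.

The error $\zeta=h-\mu_1$ is independent of $\mu_1$ and has variances $O(1/B)$. Discarding the other arms costs at most $2\|\zeta\|_\infty$. It costs nothing unless three coordinates of $\mu_1$ lie in an interval of that length. Given $\zeta$, this has probability $O(\|\zeta\|_\infty^2)$. So the expected cost is $O(B^{-3/2})$.

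Let $u_1=O(1/B)$ and $u=(\psi_{ac}(p)+o(1))/B$ be the posterior variances of $h_a-h_c$ after the first batch and at the end. Given $\mu_{1,a}-\mu_{1,c}=\delta$, the regret within the pair is
$$G(\delta)=\mathbb E\big(\delta+\sqrt{u_1}\,Z\big)^+-\mathbb E\big(\delta+\sqrt{u_1-u}\,Z\big)^+\ge0.$$
For any $v\ge0$, the nonnegative function $\mathbb E(\delta+vZ)^+-\delta^+$ has integral $v^2/2$ and first absolute moment $O(v^3)$. Hence $\int G=u/2$ and $\int|\delta|G=O(B^{-3/2})$.

Let $\hat f_i$ and $\hat F_i$ be the density and distribution function of $\mu_{1,i}\sim N(\mu_{0,i},\sigma_{0,i}^2-\sigma_{1,i}^2)$. On the event that $\{a,c\}$ is selected, $\delta$ has subdensity
$$\int\hat f_a(x+\delta^+)\hat f_c(x+\delta^-)\prod_{i\ne a,c}\hat F_i(x)\,dx=w_{ac}+O(|\delta|+1/B).$$
So the total regret is at most $(\Psi_\beta(p)+o(1))/B$.

Lemma 3 gives the matching lower bound, uniformly in the first allocation. Taking $p=\pi^{\rm DTS}$ proves the first limit. Taking interior near-minimizers of $\Psi_\beta$ proves the second.

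**The ratio.** For exchangeable arms, $\pi^{\rm DTS}$ is uniform, and the uniform allocation minimizes the symmetric convex function $\Psi_\beta$. In general the ratio is at most $1/(1-\beta)$, by (4).

For sharpness, let $h_1\sim N(L,1)$ and $s_1=s:=\max\{1,\beta/(1-\beta)\}$. For $a\ge2$, let $h_a\sim N(0,1)$ and $s_a=1$. For $L>0$ and distinct $a,c\ge2$,
$$w_{1a}\ge2^{-K}\int_0^\infty\phi(x)\phi(x-L)\,dx\ge2^{-K-3}e^{-L^2/4},$$
$$w_{ac}\le\int\phi(x)^2\,\bar\Phi(L-x)\,dx\le e^{-L^2/3}.$$
As $L\to\infty$, only the pairs $\{1,a\}$ matter, and $\pi^{\rm DTS}$ tends to the normalization of $(s\sqrt{K-1},1,\dots,1)$.

Now let $K\to\infty$. Every coordinate of this allocation tends to zero, so its value of $\psi_{1a}$ tends to $(s+1)^2/(1-\beta)$. The allocation $(1,0,\dots,0)$ has $\psi_{1a}=(s+1)^2$, because $\beta\le s/(s+1)$. The ratio therefore tends to $1/(1-\beta)$. ∎

## C Proofs of worst-case results

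Throughout this section some arm is known to have value zero, and constants in $O(\cdot)$ are absolute. We use the Mills ratio bounds
$$(1-3x^{-2})\,\phi(x)/x^2\le\mathbb E(Z-x)^+\le\phi(x)/x^2,\qquad x>0.\tag{9}$$
For a long shot, they give $(1-3L^{-2})\nu\le\mathbb Eh_a^+\le\nu$.

### C.1 Proof of Lemma 2

**Part 1.** For an untouched long shot, $v_a=\sigma(1+2\kappa/(L^2n_a))^{-1/2}$. Therefore
$$\frac{dv_a}{dn_a}\le\frac{\sigma\kappa}{L^2n_a^2},\qquad\phi(L\sigma/v_a)=\phi(L)e^{-\kappa/n_a}.$$
Since $\theta_a\ge0$ in (2), every plan with $n_a>0$ satisfies
$$-\frac{\partial S}{\partial n_a}\le\frac{\nu\kappa}{n_a^2}e^{-\kappa/n_a}=\frac d{dn_a}\big(\nu e^{-\kappa/n_a}\big).\tag{10}$$
The first claim follows, as $y^2e^{-y}\le4/e^2$ for $y\ge0$.

For the second claim we may assume $\lambda\ge\iota$. Then $y=\kappa/n_a$ satisfies $y^2e^{-y}\ge1/e$, so $n_a\le\kappa<r$. Multiply the plan by $k=r/(r-n_a)$. By Lemma 1, this lowers the regret by at least $\lambda n_a$.

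Next remove all effort from $a$, which restores the budget to $r$. By (10), this raises the regret by at most $\nu e^{-\kappa/(kn_a)}\le\iota kn_a$. Optimality of $n$ gives $\lambda\le\iota k\le\iota/(1-\kappa/r)$.

**Part 2.** Multiply the plan by $1-\kappa/r$. By Lemma 1, this raises the regret by at most $\lambda\kappa/(1-\delta)$. Then raise the effort on $a$ to $\kappa$, which keeps the budget at most $r$.

Let $Y_0$ and $Y$ be the final posterior mean of $a$ under the plans before and after this second change. Let $\theta\ge0$ be the largest final posterior mean of the other arms. It is independent of $Y$, and $\mathbb E\theta\le\mathbb E\max_ch_c$. The second change lowers the regret by
$$\mathbb E(Y-\theta)^+-\mathbb E(Y_0-\theta)^+\ge\mathbb EY^+-\mathbb P(Y>0)\,\mathbb E\theta-\mathbb EY_0^+.\tag{11}$$

To estimate these terms, measure $h_a$ in units of $\sigma$ and effort in units of $s^2/\sigma^2$. Then $\kappa$ becomes $L^2/2$. The past effort is some $N\le\delta^2/L^2$, and the current mean is $-z$ with $|z-L|\le2\delta/L$. Under further effort $x$, the final mean has standard deviation $v$, where
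$$v^{-2}=1+N+(1+N)^2/x.$$

At $x=L^2/2$, we have $v=1+O(\delta)$ and $z^2/v^2=L^2+2+O(\delta)$. By (9), in the original units,
$$\mathbb EY^+=(1+O(\delta))\,\nu/e,\qquad\mathbb P(Y>0)=O(\phi(L)).$$
At $x\le\delta L^2/2$, we have $v\le1$ and
$$z^2/v^2\ge(L^2-4\delta)\big(1+2/(\delta L^2)\big)\ge L^2+1/\delta.$$
So $\mathbb EY_0^+\le\nu e^{-1/(2\delta)}\le2\delta\nu$.

Thus (11) is at least $(1-O(\delta))\nu/e$. Optimality of $n$ makes it at most $\lambda\kappa/(1-\delta)$, which proves the claim. ∎

### C.2 Two estimates for long shots

Let $\hat\mu_a(x)$ be the posterior mean of a long shot given $X_a$ on $[0,x]$. Integrate (10) in the instance consisting of this arm and the control. This gives
$$\nu(1-3L^{-2}-\kappa/x)\le\mathbb E\hat\mu_a(x)^+\le\nu e^{-\kappa/x}.\tag{12}$$
Suppose $a$ is untouched at a stopping time $\tau$ with $B_\tau\le r$. Revealing $X_a$ on $[0,r]$ and all other paths gives more information than any continuation. So Jensen's inequality and (12) give
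$$\mathbb E[\mu_{T,a}^+\mid\mathcal F_\tau]\le\nu e^{-\kappa/r}.\tag{13}$$

**Lemma 4.** *Suppose the instance contains $m$ long shots with parameters $(L,\kappa,\nu)$. Fix $m,\kappa,\nu$ and $b_0,b_1>0$, and let $L\to\infty$. Some policy with schedule $(b_0,b_1)$ attains*
$$\mathbb E\max_a\mu_{2,a}\ge m\nu\,(1-\kappa/b_1-o(1)).$$
*In particular, $\mathbb E\max_ah_a\ge(1-o(1))m\nu$.*

*Proof.* Give each of these arms effort $b_0/m$, and flag it if its sample mean exceeds $-L\sigma/2$. The sampling error has standard deviation $(\sigma/L)\sqrt{2\kappa m/b_0}$. Hence an arm is flagged with probability $o(1)$. Conditionally on any value $h_a\ge0$, it is flagged with probability $1-o(1)$, uniformly in that value.

If exactly one arm is flagged, give it the second batch. With $x=b_0/m+b_1$, independence gives
$$\mathbb E\max_a\mu_{2,a}\ge(1-o(1))\sum_a\mathbb E[\hat\mu_a(x)^+;\ a\text{ flagged}].$$
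By Jensen's inequality,
$$\mathbb E[\hat\mu_a(x)^+;\ a\text{ not flagged}]\le\mathbb E[h_a^+;\ a\text{ not flagged}]=o(1).$$
Now apply (12). The last claim follows because $b_1$ is arbitrary. ∎

### C.3 Proof of Theorem 3

**Constants.** Fix an absolute constant $\delta_0\le\min\{1/10,\,1/(2C_0+4)\}$ whose reciprocal is an integer. Choose an integer $\Lambda\ge1/\delta_0$, with $\Lambda=O(\log(1/\varepsilon))$, such that
$$e^{-\Lambda}\le\frac{\varepsilon^2\delta_0^2}{10^4\,U},\qquad\text{where }U:=2048\,\Lambda^2\delta_0^{-3}.\tag{14}$$
Let $m=\lfloor(K-1)/2\rfloor$. If $C$ is large, the hypothesis $\eta\le1$ gives $m>U$. Put $r_j=32^{-j}$, and let $J\ge1$ satisfy
$$U/(32m)<r_J\le U/m.$$

**The instance.** For $j\ge1$, set
$$\delta_j=2^{-j}\delta_0,\qquad\iota_1=1,\qquad\iota_{j+1}=\big(1-(C_0+2)\delta_j\big)\iota_j.$$
All the $\iota_j$ lie in $[1/2,1]$. There are three kinds of arms.

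- For $1\le j\le J$, there are $D_j=32^{j+1}\Lambda^2\delta_0^{-3}$ *decoys of level $j$*. They are long shots with
$$L_j^2=2^j\Lambda,\qquad\kappa_j=\delta_jr_j,\qquad\nu_j=e\iota_j\kappa_j.$$
- There are $m$ *targets*. They are long shots with $\nu_*=8U/(\varepsilon m)$ and $\kappa_*=2\nu_*$. Their parameter $L_*$ is chosen large at the end.
- All remaining arms are known, with value zero.

The number of decoys is at most $2D_J=U/(32r_J)<m$, so at least one known arm remains. Direct substitution gives
$$\frac{r_{j-1}}{D_j}=\frac{\delta_j^2\kappa_j}{L_j^4},\qquad\sum_jD_j\nu_j\le U=\frac\varepsilon8\,m\nu_*.\tag{15}$$
Hence $V=\mathbb E\max_ah_a\le U+m\nu_*\le9U/\varepsilon$.

**A likely event.** Fix a schedule with $B\le1$. The process $V_t=\mathbb E[\max_ah_a\mid\mathcal F_t]$ is a nonnegative martingale. With probability at least $1-\varepsilon/8$, it never exceeds $72U/\varepsilon^2$. On that event, (14) and $\phi(L_j)\le e^{-\Lambda j}$ give
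$$\phi(L_j)V_t\le\delta_0^2\,128^{-j}=\delta_j\kappa_j\le\delta_j\nu_j\qquad\text{for all }j,t.\tag{16}$$

Call a decoy of level $j$ *steady* if $\hat\mu_a(x)$ stays within $2\delta_j\sigma_{0,a}/L_j$ of its initial value for all $x\le2\delta_j^2\kappa_j/L_j^4$. This martingale has terminal variance at most $\delta_j^2\sigma_{0,a}^2/L_j^2$. By Kolmogorov's inequality, each decoy is steady with probability at least $3/4$. These events are independent and do not depend on the policy.

By Hoeffding's inequality, at least half of every level is steady, except with probability at most
$$\sum_je^{-D_j/8}\le\sum_je^{-\Lambda j}\le\varepsilon/8.$$
Let $\mathcal G$ be the event that this and (16) both hold. Then $\mathbb P(\mathcal G)\ge1-\varepsilon/4$.

**RHO ignores the targets.** An epoch with $B_t\ge r_J$ is in *phase $j$* if $j\ge1$ is the least index with $B_t\ge r_j$. Phases are nondecreasing in $t$, although a schedule may skip some. We claim that on $\mathcal G$, an epoch in phase $j$ samples no target and no decoy of level above $j$.

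Assume the claim for all earlier epochs. Then targets and levels above $j$ are untouched. Level $j$ has been sampled only during phase $j$, so its past effort and currently planned effort total at most $r_{j-1}$.

Fewer than half of its decoys can have past plus planned effort above $2r_{j-1}/D_j$. By (15), some steady decoy therefore has past plus planned effort at most $2\delta_j^2\kappa_j/L_j^4$. This decoy is $\delta_j$-fresh, and its planned effort is at most $\delta_j\kappa_j$.

We also have $\kappa_j\le\delta_jB_t$, $L_j^{-2}\le\delta_j$, and (16). Part 2 of Lemma 2 gives
$$\lambda\ge(1-C_0\delta_j)\iota_j>\frac{\iota_{j+1}}{1-\delta_j}>\frac12.$$
By part 1, sampling a decoy of level $i>j$ would require
$$\lambda\le\frac{\iota_i}{1-\kappa_i/B_t}\le\frac{\iota_{j+1}}{1-\delta_j}.$$
Sampling a target would require $\lambda\le2/e^2<1/2$. Both are impossible, which proves the claim.

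**Conclusion.** Let $\tau\le T$ be the first epoch at which either $B_\tau<r_J$ or RHO allocates effort to a target. All targets are untouched at $\tau$. By the claim, $\mathbb P(B_\tau\ge r_J)\le\varepsilon/4$.

On that event, bound each target's conditional contribution by $\nu_*$. Off it, use (13) and $e^{-\kappa_*/r_J}\le r_J/\kappa_*\le\varepsilon/16$. Under RHO we obtain
$$\mathbb E\max_a\mu_{T,a}\le\sum_a\mathbb E\mu_{T,a}^+\le U+m\nu_*\Big(\frac\varepsilon4+\frac\varepsilon{16}\Big)\le\frac\varepsilon2\,m\nu_*.$$
This holds for every $L_*$ and every schedule with $B\le1$.

Now apply Lemma 4 to the targets, with two batches of size $2\kappa_*/\varepsilon=32U/(\varepsilon^2m)$. This size is at most $\eta$ if $C$ is large. As $L_*\to\infty$, the resulting regret is at most
$$U+m\nu_*\big(\varepsilon/2+o(1)\big)=\big(5\varepsilon/8+o(1)\big)m\nu_*,$$
and $V\ge(1-o(1))m\nu_*$. Both conclusions hold, with strict inequality, once $L_*$ is large. ∎

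### C.4 Proof of Theorem 4

Take a known control of value zero and $m=K-1$ long shots with parameters $(L,1,1)$. Let $\delta=\delta_0$ be as in Section C.3, put $B=\delta m/T$, and let $L\to\infty$. The martingale $V_t$ starts at no more than $m$. So with probability $1-o(1)$, we have $\phi(L)V_t\le\delta$ at every epoch.

On this event, consider an epoch with $B_t\ge1/\delta$ and at least $m/2$ untouched treatments. One of them has planned effort at most $2B/m\le\delta$. Part 2 of Lemma 2 gives $\lambda\ge1/(2e)$.

By part 1, each newly sampled treatment has $n_a^{-2}e^{-1/n_a}\ge1/(2e)$, which forces $n_a\ge1/5$. So the epoch touches at most $5B$ new treatments. Since $5BT\le m/2$, induction shows that at least $m/2$ treatments are untouched at the first epoch with $B_t<1/\delta$.

From that epoch, each untouched treatment has conditional expectation of $h_a^+$ equal to $1-o(1)$. By (13), its conditional expectation of $\mu_{T,a}^+$ is at most $e^{-\delta}$. Applying Jensen's inequality to the other treatments gives
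$$\mathbb E\max_a\mu_{T,a}\le m-\frac m2(1-e^{-\delta})+o(1).$$
By Lemma 4, $V=m-o(1)$. Hence $R^{\rm RHO}(b)\ge m(1-e^{-\delta})/2-o(1)$.

The policy of Lemma 4 can screen in the first batch and treat the other $T-1$ batches as one batch of size at least $B/2$. So $R^{\rm opt}(b)\le2m/B+o(1)$. For large $L$, the ratio is at least $(1-e^{-\delta})B/5\ge cK/T$. ∎

### C.5 Replacing the known arms

Fix a schedule. The state transition, written as a function of the state, the allocation and a standard normal innovation, is continuous, including where some $\sigma_a=0$. The regret $S$ is jointly continuous in the state and the plan, so the set of optimal plans has a closed graph.

Consider the largest value of $\mathbb E\max_a\mu_{T,a}$ that RHO attains over all tie-breaking rules. By backward induction and Fatou's lemma, it is upper semicontinuous in the initial state. Also, $V$ is continuous, and the bound in Lemma 4 uses only that the control has mean zero. The inequalities proved above have slack. For the fixed schedule, Theorems 3 and 4 therefore remain true when the known arms are given sufficiently small positive prior variances.
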